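# How large must the templates of a graph neural network be?

Claude

*Autonomous unpublished manuscript*

## Abstract

Template GNNs aggregate over the embeddings of a given set of patterns, and their separation power is that of a template Weisfeiler-Leman algorithm. Templates as large as the input distinguish all graphs. We ask how much smaller they can be. We show that distinguishing all $n$-node graphs requires templates with $n-(1+o(1))n/\log_2 n$ nodes, whatever the number of templates, the number of layers and the aggregation functions. For graphs of maximum degree $\Delta\ge 3$, the fraction of the input that can be spared is $\Delta^{-\Theta(1)}$: templates with $(1-1/\Delta)n-O(2^\Delta)$ nodes are necessary, and templates with $n-\lfloor n/\Delta^{C}\rfloor$ nodes are sufficient, for an absolute constant $C$. Templates with $n-o(n)$ nodes are needed even to match message passing with a single marked node.

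## 1 Introduction

Message-passing graph neural networks (GNNs) separate exactly the graphs that are separated by the 1-dimensional Weisfeiler-Leman algorithm, 1-WL (Morris et al. 2019; Xu et al. 2019). A common way past this limit is to give the network access to patterns. One can add subgraph counts (Bouritsas et al. 2023) or homomorphism counts (Barceló et al. 2021) to the node features, or aggregate over homomorphisms (Maehara and NT 2024; Schönherr et al. 2026).

Luo and Virtema (2026) proposed template GNNs as a common framework for such models. For every finite set $\mathcal T$ of templates, they matched $\mathcal T$-GNNs with a refinement algorithm $\mathcal T$-WL, a notion of bisimulation, and a modal logic $\mathrm{GML}(\mathcal T)$. Their results describe each fixed $\mathcal T$, and leave open how much can be gained by choosing $\mathcal T$ well. Let $\kappa(n)$ be the least $k$ such that templates with at most $k$ nodes distinguish all non-isomorphic $n$-node graphs. Let $\kappa(n,\Delta)$ be the corresponding number for graphs of maximum degree at most $\Delta$.

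Little seems to be known about these numbers. Papp and Wattenhofer (2022) compared patterns of constant size with other extensions of GNNs. Bouritsas et al. observed that patterns with $n-1$ nodes make their model complete if the reconstruction conjecture holds. The standard example of one long cycle against two shorter ones gives $\kappa(n)\ge\lfloor n/2\rfloor$. For comparison, the higher-dimensional WL algorithm is already complete in dimension $3n/20+o(n)$ (Schneider and Schweitzer 2025).

The closest earlier work concerns the *$k$-deck* of a graph, which is the multiset of its $k$-node induced subgraphs; see the survey of Kostochka and West (2021). For every $c<1$, Nýdl (1992) constructed arbitrarily large non-isomorphic graphs with equal $\lfloor cn\rfloor$-decks. In a related direction, Ivanov (2026) constructed pairs that share an arbitrarily large fraction of their $(n-1)$-decks. Equality of decks does not by itself bound $\kappa(n)$. It compares only total numbers of embeddings, whereas $\mathcal T$-WL counts embeddings at each node, colours the nodes accordingly, and repeats. On the positive side, a constant fraction of the nodes can be omitted from the deck for special classes, such as graphs of maximum degree two (Spinoza and West 2019) and trees (Groenland et al. 2021).

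**Our contributions.** We prove that
$$\kappa(n)\ \ge\ n-(1+o(1))\frac{n}{\log_2 n}.$$
We also prove that there is an absolute constant $C$ such that, for $\Delta\ge3$ and $n\ge(\Delta+2)2^{\Delta+1}$,
$$n-\frac n\Delta-2^{\Delta+3}\ \le\ \kappa(n,\Delta)\ \le\ n-\Big\lfloor\frac{n}{\Delta^{C}}\Big\rfloor$$
(Theorems 5 and 17). Thus a constant fraction of the input can be spared on every class of bounded degree, and this fraction decays polynomially with the degree. The lower bounds hold for unlabelled undirected graphs, and the upper bound holds for labelled directed graphs. A variant of the lower bound separates templates with $n-o(n)$ nodes from 1-WL with one marked node (Theorem 6).

Our lower-bound graphs are in the spirit of Nýdl's examples and of the twisted graphs of Cai, Fürer and Immerman (1992); the idea of hiding a parity is not new. What we add is that the equivalence survives refinement, with explicit dependence on $n$ and $\Delta$. The upper bound is the main technical result. It compares the number of ways to complete a subgraph with the number of its embeddings, an idea that goes back to the work of Lovász (1972) and Müller (1977) on edge reconstruction. It also uses an elementary fact about automorphisms of bounded-degree graphs that is familiar from Luks (1982).

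## 2 Preliminaries

**Graphs.** A graph is a finite directed graph with node labels, possibly with loops. Undirected graphs are the symmetric loop-free ones. Two distinct nodes are *adjacent* if there is an arc between them in at least one direction. Degrees, paths, distances and connectivity refer to adjacency. A *dart* is an ordered pair of adjacent nodes. A set of nodes is *dominating* if every other node has a neighbour in it.

**Templates.** Following Luo and Virtema, a *template* is a tuple $T=(V,E^+,E^-,r)$, where $E^+,E^-\subseteq V\times V$ are disjoint and $r\in V$. A *template embedding* of $T$ into $(G,v)$ is an injective map that sends $r$ to $v$, pairs in $E^+$ to arcs, and pairs in $E^-$ to non-arcs. These maps form the set $\mathrm{emb}(T,(G,v))$. We write $\mathcal T_k$ for the set of all templates with at most $k$ nodes, up to isomorphism.

**The $\mathcal T$-WL algorithm.** The colour $\mathrm{col}^0(v)$ is the label of $v$. The colour $\mathrm{col}^{l+1}(v)$ injectively encodes $\mathrm{col}^l(v)$ and, for each $T\in\mathcal T$, the multiset
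$$\{\!\{\,\mathrm{col}^l\circ f\mid f\in\mathrm{emb}(T,(G,v))\,\}\!\}.$$
The algorithm *distinguishes* two graphs if their multisets of colours differ in some round. Luo and Virtema show that nodes with equal colours in round $l$ receive equal features in every $l$-layer $\mathcal T$-GNN, bounded or not, and agree on all $\mathrm{GML}(\mathcal T)$-formulae of modal depth at most $l$. The numbers $\kappa(n)$ and $\kappa(n,\Delta)$ are defined with respect to $\mathcal T_k$-WL.

**Coloured graphs.** A *coloured graph* has node colours that determine the label of a node and whether it has a loop. The colour of a dart $(u,v)$ consists of the colour of $u$, the colour of $v$, and the directions of the arcs between them. An *embedding* of one coloured graph into another is an injective map that preserves colours, arcs and non-arcs. Isomorphisms of coloured graphs preserve colours.

## 3 Graphs That Need Large Templates

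We join two copies of a gadget by $s$ long paths. The isomorphism type of the result records the sign of the permutation realised by the paths. A template that misses two paths at the same position cannot see this sign.

**Definition 1** (Gadget). Let $s\ge3$. An *$s$-gadget* is a connected unlabelled undirected graph $Q$ with distinct *terminals* $t_1,\dots,t_s$, each of degree at least two, such that the automorphisms of $Q$ that preserve the set of terminals induce exactly the even permutations on it.

**Example 2.** Take the cycle on $0,1,\dots,8$ with terminals $0,3,6$, and attach a leaf to each of $1,4,7$. The leaves rule out reflections that preserve the terminals. This is therefore a $3$-gadget with $12$ nodes.

**Proposition 3.** *Let $Q$ be an $s$-gadget with $h$ nodes, and let $n\ge(s+2)(h+1)$. There are non-isomorphic unlabelled undirected $n$-node graphs $G$ and $H$ that $\mathcal T_k$-WL does not distinguish for any $k\le n-n/s-3h$. Each consists of two copies of $Q$, $s$ disjoint paths that match their terminals, and fewer than $s$ isolated nodes.*

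*Proof.* Let $L=\lfloor(n-2h)/s\rfloor$. Then $L>h$ and $k<(s-1)L$. Take a left and a right copy of $Q$, and *inner layers* $1,\dots,L$, each with $s$ nodes numbered $1,\dots,s$. Add isolated nodes to reach $n$ nodes. Regard the left terminals as layer $0$ and the right terminals as layer $L+1$.

For a tuple $\pi=(\pi_0,\dots,\pi_L)$ of permutations, form $X_\pi$ by joining node $i$ of layer $j$ to node $\pi_j(i)$ of layer $j+1$. With $\tau=(1\;2)$, put
$$G=X_{(\mathrm{id},\dots,\mathrm{id})},\qquad H=X_{(\mathrm{id},\dots,\mathrm{id},\tau)}.$$
Let $\Gamma$ be the group of automorphisms of $Q$ that preserve the set of terminals.

We first show $G\not\cong H$. In the subgraph induced by the nodes of degree two, the components with more than $h$ nodes are exactly the $s$ long paths. An isomorphism would permute them by some $\sigma$, and would map the copies of $Q$ onto the copies of $Q$, preserving terminals. Whether or not it exchanges left and right, both $\sigma$ and $\tau\sigma$ would be induced by elements of $\Gamma$. But one of them is odd.

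Next, colour each gadget node by its side and its $\Gamma$-orbit. Give each inner layer its own colour, and give the isolated nodes one more colour. Renumbering the inner layers and applying an element of $\Gamma$ on the right shows that the coloured graph $X_\pi$ is isomorphic to $G$ if $\prod_j\operatorname{sgn}\pi_j=1$, and to $H$ otherwise. In both graphs, every element of $\Gamma$ acting on one side extends along the paths to an automorphism, because conjugates of even permutations are even. Hence the automorphisms of each coloured graph are transitive on each colour class.

Let $K$ be a coloured graph with at most $k$ nodes. Consider the pairs $(\pi,f)$ where $f$ embeds $K$ into $X_\pi$. Since $k<(s-1)L$, the image of $f$ misses two nodes of some inner layer. Let $j$ be the first such layer, and let $a,b$ be its first two missed nodes. Replace $\pi_j$ by $\pi_j\circ(a\;b)$. This changes only edges at the two missed nodes, so $f$ is still an embedding. We have defined an involution on the pairs that reverses $\prod_j\operatorname{sgn}\pi_j$. Half of all tuples $\pi$ have each sign, so $K$ has equally many embeddings into $G$ and into $H$.

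By transitivity, the number of embeddings that send a given node of $K$ to a node $v$ of the same colour is this common total divided by the size of the colour class. It therefore depends only on the colour of $v$, and not on which graph contains $v$.

Now take $T\in\mathcal T_k$ and a colouring of its nodes. The number of template embeddings at $v$ that induce this colouring is a sum of such numbers, one for each way of deciding the pairs outside $E^+\cup E^-$. By induction on $l$, the value $\mathrm{col}^l(v)$ depends only on the colour of $v$. The colour classes have the same sizes in $G$ and $H$, so the graphs are not distinguished. ∎

It remains to find small gadgets of small degree.

**Proposition 4.** *For every $s\ge3$ there is an $s$-gadget with fewer than $2^{s+1}$ nodes and maximum degree at most $s$, whose terminals have degree $s-1$.*

*Proof.* By Example 2 we may assume $s\ge4$. Consider the nonempty repetition-free sequences over $\{1,\dots,s\}$. Write $[i_1\dots i_j]$ for the class of a sequence under even rearrangements. Its *level* is $j$ and its *support* is $\{i_1,\dots,i_j\}$.

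The nodes of $Q$ are all classes except $[2\,1\,3\dots s]$. We join $[i_1\dots i_j]$ to $[i_1\dots i_j\,i_{j+1}]$ whenever both are nodes, and let $t_i=[i]$. There are at most two nodes with each support. A node has at most one neighbour for each element that can be added to or removed from its support. This gives the bounds on size and degree. The graph is connected, since every node descends to a terminal and $[1\dots s]$ descends to all of them. Even permutations of $\{1,\dots,s\}$ fix the omitted class, so they act as automorphisms.

Conversely, let an automorphism $\alpha$ permute the terminals by $g$. It preserves levels, which are determined by the distance to the terminals. At levels $j\ge3$, the support consists of the terminals reachable by descending paths. At level $2$, it is the intersection of the supports of the $s-2\ge2$ upper neighbours. Hence $\alpha$ acts on supports as $g$ does.

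A node has at most one upper neighbour with a given support. Induction on $j$ therefore gives $\alpha[i_1\dots i_j]=[g(i_1)\dots g(i_j)]$. In particular $[g(1)\dots g(s)]$ is a node, so $g$ is even. ∎

**Theorem 5.** *If $\Delta\ge3$ and $n\ge(\Delta+2)2^{\Delta+1}$, then $\kappa(n,\Delta)\ge n-n/\Delta-2^{\Delta+3}$. Moreover, $\kappa(n)\ge n-(1+o(1))n/\log_2n$.*

*Proof.* Combine Propositions 3 and 4 with $s=\Delta$. For the second claim, take $\Delta=\lfloor\log_2n-3\log_2\log_2n\rfloor$. ∎

Every homomorphism from a pattern is a quotient map followed by a template embedding. Theorem 5 therefore also applies to networks that count, or aggregate over, the homomorphisms from rooted patterns.

A different gadget lets us compare templates with node marking, the mechanism behind the hierarchical ego GNNs of Soeteman and ten Cate (2025). Luo and Virtema ask for an extension of their framework that covers those networks. The next result shows that larger templates alone do not provide one, unless they cover almost the whole input.

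**Theorem 6.** *For all large $n$ there are $n$-node graphs $G,H$ and a node $v$ of $G$ such that 1-WL distinguishes $G$ with $v$ marked from $H$ with any one node marked, while $\mathcal T_k$-WL distinguishes $G$ from $H$ only if $k\ge n-O(n\log\log n/\log n)$.*

*Proof.* Take terminals $t_1,\dots,t_s$. For each even permutation $g$, add a path $x_{g,0},\dots,x_{g,s}$ and join $x_{g,i}$ to $t_{g(i)}$ for $1\le i\le s$. Even permutations act as automorphisms. Conversely, an automorphism that preserves the terminals maps the path of $\mathrm{id}$, in order, onto the path of some $g$, and so induces $g$. This is thus an $s$-gadget with at most $(s+1)!$ nodes. For $s=\lfloor\log_2n/(2\log_2\log_2n)\rfloor$ it has at most $\sqrt n$ nodes, and Proposition 3 supplies $G$ and $H$.

Mark $v=x_{\mathrm{id},0}$ on the left of $G$. The terminals are the only nodes of degree greater than three, and deleting them leaves disjoint paths. The stable 1-WL colour of a node on such a path determines the path as seen from that node, including the mark and the colours of adjacent terminals.

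Hence the nodes of the marked path receive unique colours. So, in turn, do the left terminals, the nodes of the long paths, and the right terminals. The remaining gadget paths are told apart by their sequences of terminals. Every non-isolated node of $G$ thus has a unique colour. If 1-WL did not distinguish this marked graph from a marked copy of $H$, then matching equal colours would give $G\cong H$. ∎

## 4 Templates for Graphs of Bounded Degree

Next, we prove the upper bound. We colour two graphs by $\mathcal T_k$-WL and look for a coloured subgraph that omits many nodes but can be completed in only one way. When few nodes have degree two, we omit single nodes. Otherwise we omit whole pieces that are attached by at most two edges. Throughout, $\Delta\ge3$.

### 4.1 Stable Pairs

**Definition 7** (Equitable and stable pairs). Disjoint coloured graphs $G,H$ form an *equitable pair* if they have equally many nodes of each colour, and the multiset of colours of the darts leaving a node of either graph depends only on the colour of that node.

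The pair is *$k$-stable* if it also satisfies the following condition. Let $X,Y\in\{G,H\}$, and let $u\in X$ and $u'\in Y$ have the same colour. Then every induced subgraph of $X$ that contains $u$ and has at most $k$ nodes has an embedding into $Y$ that sends $u$ to $u'$.

A *witness* is a coloured graph that embeds into exactly one of $G$ and $H$.

By definition, a $k$-stable pair has no witness with at most $k$ nodes.

**Proposition 8.** *If $k\ge2$ and $\mathcal T_k$-WL does not distinguish $G$ and $H$, then they can be coloured to form a $k$-stable pair.*

*Proof.* Use the colours of a round after which the partition of the nodes of both graphs no longer changes. For templates with $E^+\cup E^-=V\times V$, stability of the partition says that nodes of equal colour have equally many rooted embeddings of each coloured graph with at most $k$ nodes. One-node templates show that colours determine loops, and two-node templates give equitability. ∎

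For a set $\Lambda$ of colours, a *$\Lambda$-part* is a component of the subgraph of $G$ or $H$ induced by the nodes with colours in $\Lambda$.

**Proposition 9.** *In a $k$-stable pair, let $P$ be a $\Lambda$-part with at most $k$ nodes, let $u\in P$, and let $u'$ have the colour of $u$. Some isomorphism maps $P$ onto the $\Lambda$-part of $u'$ and sends $u$ to $u'$. At each node, it preserves the multiset of colours of the darts that leave the part.*

*Proof.* Stability gives an embedding of $P$ that sends $u$ to $u'$. By equitability, each node of the image has as many neighbours with colours in $\Lambda$ as its preimage. All of them therefore lie in the image, which is thus a whole part. The last claim also follows from equitability. ∎

### 4.2 Few Nodes of Degree Two

We use Theorem 1 of Bankevich and Karpov (2011): a connected graph with at least two nodes, $b$ of which have degree different from two, has a spanning tree with at least $(b-2)/4+2$ leaves.

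**Proposition 10.** *Let $G,H$ be an equitable pair of non-isomorphic connected graphs with $n\ge4$ nodes and maximum degree at most $\Delta$. If at most $n/2$ nodes of $G$ have degree two, then there is a witness with at most $n-n/\Delta^{10015}$ nodes.*

*Proof.* For a coloured graph $F$, let $e(F)$ be its total number of embeddings into $G$ and into $H$. For a set $S$ of nodes, let $\Phi(S)$ be the sum of $1/\deg(u)$ over the darts $(u,v)$ with $u,v\in S$.

If $e(F)>0$, the value of $\Phi$ on the complement of an image of $F$ does not depend on the embedding. Indeed, for each dart colour, the number of darts in the complement is the total number, minus those that start in the image, minus those that end in it, plus those inside it. Equitability determines each term from $F$. Call this value $\bar\Phi(F)$.

*Step 1: the initial subgraph.* Take a spanning tree of $G$ with $\ell\ge n/8$ leaves. Put each leaf into $S$ independently with probability $1/16$. The expectation of $|S|-8\Phi(S)$ is at least $\ell/16-8\ell/256\ge n/256$. We can therefore fix $S$ with
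$$m:=|S|\ge n/256\qquad\text{and}\qquad\Phi(S)\le m/8.$$
Start with $F=G-S$. This graph is nonempty and connected, so $1\le e(F)\le2n\Delta^n\le\Delta^{2n}$.

*Step 2: enlarging the subgraph.* Let $q=\Delta^{10000}$. Apply the following moves while either is possible.

(a) If some image of $F$ is not dominating, choose a node $y$ at distance two from it and a node $x$ between them. Replace $F$ by the subgraph induced by the image, $x$ and $y$.

(b) If $F$ is an induced subgraph of some $F'$ with at most three more nodes and $0<e(F')\le e(F)/q$, replace $F$ by $F'$.

Neither move increases $\bar\Phi$. Move (a) decreases it by at least one, because of the darts leaving $y$. So there are at most $m/8$ moves of type (a), and each multiplies $e(F)$ by at most $\Delta^2$. Since $e(F)\ge1$ throughout, the number $r$ of moves of type (b) satisfies $q^r\le\Delta^{3n}$. These moves add at most $9n/10000\le m/4$ nodes, and the moves of type (a) add at most $m/4$. The final $F$ thus omits at least $m/2\ge n/512$ nodes, and all its images are dominating.

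*Step 3: choosing the nodes to omit.* Call $a,a'\in F$ *related* if $a=a'$, or if for some embedding of $F$ their images are joined by a path with one, two or three inner nodes, all outside the image of $F$.

Fix $a$ and $j\le3$. Consider the extensions $F'$ of $F$ by nodes $x_1,\dots,x_j$ in which $a,x_1,\dots,x_j$ is a path. An embedding of $F$ and a path from the image of $a$ determine both $F'$ and its embedding, so $\sum_{F'}e(F')\le\Delta^je(F)$. As move (b) is impossible, at most $q\Delta^j$ of these extensions have an embedding. In each of them, $x_j$ has at most $\Delta$ neighbours. The number of nodes related to $a$ is therefore at most
$$1+q(\Delta^2+\Delta^3+\Delta^4)\le2q\Delta^4.$$

Exchanging $G$ and $H$ if necessary, regard $F$ as an induced subgraph of $G$. For $d\in G-F$, let $B(d)$ be the set of nodes of $F$ within distance two of $d$. Say that $d$ and $d'$ *conflict* if a node of $B(d)$ is related to a node of $B(d')$. Each $B(d)$ has at most $\Delta^2$ elements, and each node lies in at most $\Delta^2$ of these sets. Hence each $d$ conflicts with at most $2q\Delta^8$ nodes, itself included. Greedy selection gives a set $D\subseteq G-F$ with no conflict between distinct members and
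$$|D|\ge\frac{n}{1024\,q\Delta^8}\ge\frac n{\Delta^{10015}}.$$
Distinct members of $D$ are non-adjacent and have no common neighbour. Otherwise their sets $B(\cdot)$ would meet, since $F$ is dominating.

*Step 4: $G-D$ is a witness.* Suppose that $\psi$ embeds $G-D$ into $H$, and let $Z$ be the set of the $|D|$ nodes it misses. Let $u$ be a neighbour of some $d\in D$. By equitability, $\psi(u)$ has exactly one neighbour $z(u)$ in $Z$, and the darts $(u,d)$ and $(\psi(u),z(u))$ have the same colour. Let $Z_d$ be the nonempty set of the nodes $z(u)$ for the neighbours $u$ of $d$.

These sets are disjoint. Suppose that $z(u)=z(u')$, where $u$ and $u'$ are neighbours of distinct $d,d'\in D$. Let $a=u$ if $u\in F$, and otherwise let $a$ be a neighbour of $u$ in $F$. Choose $a'$ likewise. Then $a\in B(d)$ and $a'\in B(d')$. Either $a=a'$, or the path through $z(u)$ shows that they are related, using the embedding $\psi|_F$. Both contradict the choice of $D$.

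Since $|Z|=|D|$, every $Z_d$ is a single node. Sending $d$ to that node extends $\psi$ to a colour-preserving bijection that maps each dart to a dart of the same colour. The two graphs have equally many darts, so this is an isomorphism, a contradiction. ∎

### 4.3 Many Nodes of Degree Two

In this subsection, $G,H$ is a $k$-stable pair of non-isomorphic connected graphs with $n\ge4$ nodes and maximum degree at most $\Delta$, and $k\ge9n/10$.

**Definition 11** (Thin sets and links). A set $\Lambda$ of colours is *thin* if every $\Lambda$-part has at most $n/2$ nodes and at most two darts leave it. The $\Lambda$-parts are then called *links*, and the other nodes form the *core*. A link is *one-ended* or *two-ended* according to the number of darts that leave it.

Fix a thin set and let $X\in\{G,H\}$. We form a coloured graph $X^\circ$ from the core of $X$. For each dart $(u,x)$ that enters a two-ended link, we attach to $u$ a new leaf, called a *port*, coloured by the colour of the dart. The two-ended links define a perfect matching $M_X$ on the ports. Adding a matching of ports to $X^\circ$ as edges keeps the maximum degree at most $\Delta$.

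By Proposition 9, the colour of a port determines the isomorphism type of its link and the colour of its partner. The *type* of a port, of its pair, and of its link is the set of these two port colours. The *weight* of a pair is the number of nodes in a link of its type. We write $w(N)$ for the total weight of a set $N$ of pairs. Let $n_1$ be the number of nodes in one-ended links, which is the same in $G$ and $H$.

**Definition 12** (Forcing). For a partial matching $N$ of the ports of $G^\circ$, let $I(N)$ be the set of isomorphisms $\varphi\colon G^\circ\to X^\circ$ with $X\in\{G,H\}$ and $\varphi(N)\subseteq M_X$. We say that $N$ *forces* a perfect matching $M\supseteq N$ if $I(N)=I(M)\ne\emptyset$.

**Proposition 13.** *If $N$ forces $M$, then there is a witness with $n-n_1-w(M\setminus N)$ nodes. In particular, every link of every thin set has fewer than $n/10$ nodes.*

*Proof.* Take $\varphi\in I(N)$ with target $X^\circ$, and let $Y$ be the other graph of the pair. Obtain $K$ from $X$ by deleting the one-ended links and the links of $\varphi(M\setminus N)$. Suppose that $K$ embeds into $Y$.

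The embedding is a bijection between the cores, because colour classes have equal sizes. By Proposition 9 it maps each retained link onto a link, together with the two darts that enter it. By equitability, the remaining ports at each core node can be matched with ports of the same colours at its image. We obtain an isomorphism $\psi\colon X^\circ\to Y^\circ$ with $\psi\varphi\in I(N)=I(M)$. Hence $\psi(M_X)=M_Y$.

For each two-ended link of $X$, Proposition 9 gives an isomorphism onto the corresponding link of $Y$ that respects the entry node of one port. It respects the other entry node too, since it preserves the number of leaving darts at each node. The one-ended links at each core node can be matched by the colours of their entering darts. Together these maps give $X\cong Y$, a contradiction. So $K$ is a witness.

For the last claim, $M_G$ is forced by itself and by $M_G$ minus any one pair. A link with at least $n/10$ nodes would thus give a witness with at most $k$ nodes. ∎

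We will need to omit many links while keeping the rest connected. Long chains of links obstruct this, so we merge them.

**Proposition 14.** *Let $\Lambda$ and $\Lambda'$ be disjoint thin sets, and suppose that some $\Lambda'$-part contains all colours of $\Lambda'$. Then $\Lambda\cup\Lambda'$ is thin.*

*Proof.* Let $R$ be a $(\Lambda\cup\Lambda')$-part. It consists of $\Lambda$-parts and $\Lambda'$-parts, each with at most two leaving darts. These parts therefore alternate along a path or around a cycle.

Suppose that they form a cycle. Then $R$ is a whole graph of the pair, and by Proposition 9 the other graph is also a cycle of such parts. The colour of a dart entering a part determines the part, its entry and exit nodes, and the colour of the exit dart. Walk around both cycles, starting from darts of equal colour. We meet isomorphic parts at every step. Both walks close at the same time, because both graphs have $n$ nodes. Hence $G\cong H$, a contradiction.

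So the parts form a path, and at most two darts leave $R$. By Proposition 9, all $\Lambda'$-parts have the same multiset of colours of leaving darts. These colours determine whether the part leads, on both sides, through a $\Lambda$-part to a $\Lambda'$-part. If $R$ contained three $\Lambda'$-parts, the second would have this property and the first would not. Thus $R$ consists of at most five parts. By Proposition 13 it has fewer than $n/2$ nodes. ∎

The empty set is thin. From now on, $\Lambda$ is a maximal thin set of colours occurring in $G$.

**Proposition 15.** *Every node of degree two lies in a link. Moreover, let $\Theta$ be a set of types, and delete from $G$ all two-ended links with types in $\Theta$. Then all but at most one of the remaining components have at least three leaving darts in $G$.*

*Proof.* Suppose that $\gamma\notin\Lambda$ is the colour of a node of degree two. All nodes of colour $\gamma$ have the same number of neighbours of colour $\gamma$. If this number is two, then $G$ and $H$ are cycles in which the colour of a dart determines the colour of the next, so $G\cong H$. Otherwise $\{\gamma\}$ is thin, and Proposition 14 contradicts the maximality of $\Lambda$.

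For the second claim, Proposition 9 shows that the deleted links form a union of colour classes. Suppose that a remaining component $R$ has at most $n/2$ nodes and at most two leaving darts. Let $\Lambda'$ be its set of colours. By Proposition 9, every node of either graph with a colour in $\Lambda'$ lies in a remaining component isomorphic to $R$, with equally many leaving darts. These components are the $\Lambda'$-parts, so $\Lambda'$ is thin.

Every link is contained in a $\Lambda'$-part or is disjoint from all of them. Hence $\Lambda\setminus\Lambda'$ is thin, and by Proposition 14 so is $\Lambda\cup\Lambda'$. But $R$ contains a core node, which contradicts maximality. So a component with at most two leaving darts has more than $n/2$ nodes, and there is at most one such component. ∎

We now build a forcing matching. Link weights can differ greatly, so omitting a constant fraction of the links is not enough. We treat the light links first, and omit a constant fraction of the links above every weight threshold.

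**Proposition 16.** *There are matchings $N$ and $M$ such that $N$ forces $M$ and $w(M\setminus N)\ge w(M)/(6\Delta^{60})$.*

*Proof.* If there are no ports, take $N=M=\emptyset$. Otherwise number the types $1,\dots,t$ so that their weights satisfy $w_1\le\dots\le w_t$. Let $m_j$ be the number of pairs of $M_G$ of type at least $j$. Let $c_j$ be the number of components of $G^\circ$ after the pairs of $M_G$ of type less than $j$ are added as edges. Proposition 15 gives $2m_j\ge3(c_j-1)$.

Scan $M_G$ in order of type, and add a pair to $G^\circ$ whenever it joins two components. Call the set of added pairs $N_0$. It makes $G^\circ$ connected, and it contains exactly $c_j-1\le2m_j/3$ pairs of type at least $j$.

*The process.* Start with $N=M=N_0$, for which $I(M)$ contains the identity. We maintain $N\subseteq M$ and $I(N)=I(M)\neq\emptyset$. A *candidate* of a port $p$ unmatched in $M$ is a port $p'$ with $I(M\cup\{pp'\})\ne\emptyset$. Candidates have the type of $p$, and the corresponding sets partition $I(M)$.

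Let $q=\Delta^{60}$. While $M$ is not perfect, take an unmatched port $p$ of least type and perform one of the following steps.

* *Shrinking step.* If $p$ has at least $q$ candidates, choose a candidate $p'$ that minimises $|I(M\cup\{pp'\})|$. Add $pp'$ to both $N$ and $M$. This divides $|I(M)|$ by at least $q$.
* *Saving step.* Otherwise, repeat the following while $p$ has at least two candidates. Choose a candidate $p'$. Some member of $I(M)$ does not pair $p'$ with $p$, so $p'$ has a candidate $p''\ne p$. Add $p'p''$ to both $N$ and $M$. Then $p$ loses the candidate $p'$ and gains none. When only one candidate of $p$ remains, add that pair to $M$ alone. This last addition does not change $I(M)$.

A saving step adds at most $q$ pairs to $M$. They all have the type of $p$, and exactly one of them is not in $N$. Let $r_j$ and $f_j$ count the shrinking and saving steps of type at least $j$. Then
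$$r_j+qf_j\ge m_j/3.\tag{1}$$

*Counting the shrinking steps.* Fix $j$. Let $M'$ be the value of $M$ when all ports of type less than $j$ have first been matched. Let $J$ be $G^\circ$ with the pairs of $M'$ of type less than $j$ added as edges. Let $\Pi$ be the set of the $2m_j$ ports of type at least $j$. Each $\varphi\in I(M')$ with target $X^\circ$ is an isomorphism from $J$ onto $X^\circ$ with the pairs of $M_X$ of type less than $j$ added.

Call two members of $I(M')$ equivalent if they agree on $\Pi$. The classes are the sets $\varphi A$, where $A$ is the group of automorphisms of $J$ that fix $\Pi$ pointwise. So all classes have the same size. All later pairs lie in $\Pi$, so every later $I(M)$ is a nonempty union of classes. Hence there are at least $q^{r_j}$ classes.

To bound their number from above, let $R$ be a component of $J$ with $a$ ports in $\Pi$. Consider its automorphisms that fix one given port. Fix the other nodes of $R$ one at a time, each adjacent to a node already fixed. Each step passes to a subgroup of index at most $\Delta$, so the order of the group has no prime factor greater than $\Delta$. The group induced on the $a$ ports has the same property, and its order divides $a!$. That order is therefore at most
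$$\prod_{\rho\le\Delta,\ \rho\text{ prime}}\rho^{\,a/(\rho-1)}\ \le\ (\Delta!)^{4a/\Delta}\ \le\ \Delta^{4a}.$$
Here we used that $\rho$ divides $a!$ at most $a/(\rho-1)$ times, and divides $\Delta!$ at least $\lfloor\Delta/\rho\rfloor\ge\Delta/(4(\rho-1))$ times. Thus, once the image of one port of $R$ is known, there are at most $\Delta^{4a}$ possibilities for $\varphi$ on $R\cap\Pi$.

The pairs of $N_0$ of type at least $j$ connect the components of $J$. Order the components so that each one after the first is joined to an earlier one by such a pair. There are at most $4m_j$ choices for the image of one port of $\Pi$ in the first component, including the choice of $X$. In each later component, the joining pair determines the image of one port. It follows that
$$q^{r_j}\le4m_j\,\Delta^{8m_j}\le\Delta^{10m_j}.$$
So $r_j\le m_j/6$, and (1) gives $f_j\ge m_j/(6q)$.

Finally, with $w_0=0$,
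$$w(M\setminus N)=\sum_{j=1}^t(w_j-w_{j-1})f_j\ \ge\ \frac1{6q}\sum_{j=1}^t(w_j-w_{j-1})m_j=\frac{w(M)}{6q}.\qquad∎$$

### 4.4 From Witnesses to Templates

The two cases now combine to give the upper bound. We have not tried to optimise the constant.

**Theorem 17.** *Let $C=10015$. For all $n\ge1$ and $\Delta\ge3$, we have $\kappa(n,\Delta)\le n-\lfloor n/\Delta^C\rfloor$.*

*Proof.* We first show that the graphs of a $k$-stable pair are isomorphic whenever they are connected, have $n\ge4$ nodes and maximum degree at most $\Delta$, and $k\ge(1-\Delta^{-C})n$. Suppose they are not.

If at most $n/2$ nodes have degree two, Proposition 10 gives a witness with at most $k$ nodes. Otherwise, by Proposition 15, the links of a maximal thin set contain at least $n/2$ nodes. By Propositions 13 and 16, there is a witness that omits at least
$$n_1+\frac{w(M)}{6\Delta^{60}}\ \ge\ \frac{n}{12\Delta^{60}}\ \ge\ \frac n{\Delta^C}$$
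nodes. Both cases contradict $k$-stability.

Now let $k=n-\lfloor n/\Delta^C\rfloor$, and suppose that $\mathcal T_k$-WL does not distinguish two $n$-node graphs $G,H$ of maximum degree at most $\Delta$. If $k=n$, then $G$ itself can be used as a template, and $G\cong H$. Otherwise $n\ge\Delta^C$, and we colour the graphs by Proposition 8.

Apply Proposition 9 to the set of all colours. Since colour classes have equal sizes, every component with at most $k$ nodes occurs equally often in $G$ and $H$. Its colours occur in no larger component. After deleting these components, either nothing remains, or each graph has a single component with $n'$ nodes, where $k<n'\le n$. These two components form a $k$-stable pair with $k\ge(1-\Delta^{-C})n'$, so they are isomorphic. Hence $G\cong H$. ∎

Together, Theorems 5 and 17 show that, for each fixed $\Delta\ge3$ and as $n\to\infty$,
$$\Delta^{-C}-o(1)\ \le\ 1-\frac{\kappa(n,\Delta)}n\ \le\ \Delta^{-1}+o(1).$$

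## 5 Conclusions and Future Work

We studied how far template GNNs can be strengthened by enlarging their templates. On arbitrary graphs, they are complete only if the templates cover all but an $O(1/\log n)$ fraction of the input. On graphs of maximum degree $\Delta$, the fraction that can be left uncovered is $\Delta^{-\Theta(1)}$. The lower bounds concern $\mathcal T$-WL itself, so they persist under unbounded aggregation and under any number of rounds.

**Open questions and future work.** Our bounds leave three questions open.

* We determine the dependence on $\Delta$ only up to the exponent. Is $\kappa(n,\Delta)=(1-\Theta(1/\Delta))n$ for large $n$? Is $\kappa(n,3)=(2/3+o(1))n$?
* For arbitrary graphs with $n\ge3$ nodes, Proposition 8 gives $\kappa(n)\le n-1$, since equitability determines how a single missing node is attached. We have no better general upper bound. Is $n-\kappa(n)=\Theta(n/\log n)$?
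* Theorem 17 runs the refinement until it is stable. How many layers are needed with templates of this size?

## References

Bankevich, A. V., and Karpov, D. V. 2011. Bounds of a number of leaves of spanning trees. arXiv:1111.3266.

Barceló, P.; Geerts, F.; Reutter, J. L.; and Ryschkov, M. 2021. Graph neural networks with local graph parameters. In *NeurIPS*.

Bouritsas, G.; Frasca, F.; Zafeiriou, S.; and Bronstein, M. M. 2023. Improving graph neural network expressivity via subgraph isomorphism counting. *IEEE TPAMI* 45(1):657–668.

Cai, J.-Y.; Fürer, M.; and Immerman, N. 1992. An optimal lower bound on the number of variables for graph identification. *Combinatorica* 12(4):389–410.

Groenland, C.; Johnston, T.; Scott, A.; and Tan, J. 2021. Reconstruction from smaller cards. arXiv:2103.13359.

Ivanov, S. 2026. Nonisomorphic graphs can share an arbitrarily large fraction of their vertex-deleted cards. arXiv:2608.11930.

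Kostochka, A. V., and West, D. B. 2021. On reconstruction of graphs from the multiset of subgraphs obtained by deleting $\ell$ vertices. *IEEE Transactions on Information Theory* 67(6). arXiv:2004.05527.

Lovász, L. 1972. A note on the line reconstruction problem. *Journal of Combinatorial Theory, Series B* 13:309–310.

Luks, E. M. 1982. Isomorphism of graphs of bounded valence can be tested in polynomial time. *Journal of Computer and System Sciences* 25(1):42–65.

Luo, H., and Virtema, J. 2026. Unifying approach to uniform expressivity of graph neural networks. arXiv:2602.18409.

Maehara, T., and NT, H. 2024. Deep homomorphism networks. In *NeurIPS*.

Morris, C.; Ritzert, M.; Fey, M.; Hamilton, W. L.; Lenssen, J. E.; Rattan, G.; and Grohe, M. 2019. Weisfeiler and Leman go neural: Higher-order graph neural networks. In *AAAI*.

Müller, V. 1977. The edge reconstruction hypothesis is true for graphs with more than $n\log_2n$ edges. *Journal of Combinatorial Theory, Series B* 22:281–283.

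Nýdl, V. 1992. Finite undirected graphs which are not reconstructible from their large cardinality subgraphs. *Discrete Mathematics* 108:373–377.

Papp, P. A., and Wattenhofer, R. 2022. A theoretical comparison of graph neural network extensions. In *ICML*.

Schneider, T., and Schweitzer, P. 2025. An upper bound on the Weisfeiler-Leman dimension. In *ICALP*.

Schönherr, M.; ten Cate, B.; Funk, M.; Kimelfeld, B.; Lutz, C.; and Soeteman, A. 2026. Expressive power of deep homomorphism networks over relational databases. arXiv:2605.22852.

Soeteman, A., and ten Cate, B. 2025. Logical expressiveness of graph neural networks with hierarchical node individualization. In *NeurIPS*.

Spinoza, H., and West, D. B. 2019. Reconstruction from the deck of $k$-vertex induced subgraphs. *Journal of Graph Theory* 90(4):497–522.

Xu, K.; Hu, W.; Leskovec, J.; and Jegelka, S. 2019. How powerful are graph neural networks? In *ICLR*.
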